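# How Many Steps Must a Parameter-Free Gradient Method Reject? The Exact Count for $(L_0,L_1)$-smooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent attains the optimal complexity on nonconvex $(L_0,L_1)$-smooth problems without knowing $(L_0,L_1)$, provided that it may reject some trial steps. We determine how many rejections this requires. Let $K$ be the standard bound on the gradient norm over the initial sublevel set, divided by the initial gradient norm. The answer is $(1+o(1))\log K/\log\log K$. The upper bound comes from a simple method whose rejection count does not depend on the accuracy, and which keeps the convex and nonconvex guarantees of tuned gradient descent for every valid pair $(L_0,L_1)$. The lower bound has the same leading constant and covers all adaptive and randomized step-size rules. We also prove that a bounded number of rejections forces exponential complexity, so no linesearch-free step-size rule has a polynomial guarantee. Finally, $(L_0,L_1)$-smoothness is a critical case. If the curvature grows like $\|\nabla f\|^\alpha$, the count is doubly logarithmic for $\alpha<1$ and logarithmic for $1<\alpha\le2$.

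## 1 Introduction

Our subject is the choice of step sizes when gradient descent is applied to
$$\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x),$$
where $f$ may be nonconvex and its curvature may grow with its gradient.

**Definition 1.1** ($(L_0,L_1)$-smoothness, Zhang et al., 2020). A $C^2$ function $f$ is $(L_0,L_1)$-smooth if $\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|$ for all $x$.

Write $\Delta=f(x^0)-\inf f$. If a valid pair is known, gradient descent finds a point with $\|\nabla f(x)\|\le\epsilon$ in $\mathcal O(N_\epsilon)$ iterations (Vankov et al., 2025), where
$$N_\epsilon=\Big(\frac{L_0}{\epsilon^2}+\frac{L_1}{\epsilon}\Big)\Delta .$$

Okazaki, Yagishita and Hino (2026) obtained this rate without knowing the pair. Their method, NGM-RA, maintains a region of candidate parameters. When a trial step fails a decrease test, the region is cut and the step is rejected. They bound the number of rejections and list rejection steps among the limitations of their method. In contrast, the auto-conditioned methods for $L$-smooth problems on which they build never reject a step.

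To ask whether rejections can be avoided, we use the following model.

**Definition 1.2** (Gradient method, rejection). A *gradient method* observes $f$ and $\nabla f$ at the points
$$x^{k+1}=x^{p_k}-\eta_k\nabla f(x^{p_k}),\qquad p_k\in\{0,\dots,k\},\quad \eta_k\in\mathbb R .$$
Here $p_k$ and $\eta_k$ are arbitrary measurable functions of the dimension, the past observations and a random seed. Iteration $k$ is a *rejection* if $p_k\ne k$.

Backtracking linesearch and NGM-RA are gradient methods. Linesearch-free step-size rules are those with $p_k=k$ for all $k$. Our question is the following.

*How many rejections does a gradient method need in order to match the known-parameter complexity without knowing $(L_0,L_1)$? What does it lose if it uses fewer?*

Both answers come from comparing two lengths. To finish an easy problem in $T$ iterations, a method must take steps of length about $1/T$. On a harder problem that has looked identical so far, the function can rise to height $H$ over a distance of about $\log(HL_1)/L_1$. If that distance is below $1/T$, the method steps over the wall and must then return or descend slowly. Conversely, a large increase of $f$ proves that the step was too long by a logarithmic factor, and a method can safely shorten it by that factor.

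Section 2 describes our method and Section 3 analyzes it. Section 4 gives the lower bounds and the resulting exact counts. Appendix A contains the proofs omitted from the main text.

### 1.1 Our Contributions

- We give a parameter-free method with $\mathcal O(N_\epsilon)$ complexity and at most $(1+o(1))\log K/\log\log K$ rejections over its whole run. An inaccurate initial guess adds only a doubly logarithmic term. The guarantees hold for every valid pair $(L_0,L_1)$, and the convex guarantee of NGM-RA is retained.
- We prove that every gradient method with optimal complexity needs this many rejections, including the leading constant.
- We determine the count for polynomial complexities and for curvature growth $\|\nabla f\|^\alpha$ with $0\le\alpha\le2$. For $(L_0,L_1)$-smooth problems, a bounded count is possible only at exponential complexity.

### 1.2 Related Work

**Methods Without Rejections.** Linesearch-free step sizes were developed for convex problems by Malitsky and Mishchenko (2020), and for nonconvex $L$-smooth problems by Lan et al. (2024) and Yagishita and Ito (2025). For *convex* $(L_0,L_1)$-smooth problems, such rules have polynomial guarantees (Gorbunov et al., 2025; Vankov et al., 2025). Our results exclude a nonconvex analogue.

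**Lower Bounds for Adaptation.** The closest lower bound is due to Hübler et al. (2024). They use an exponentially steep wall to prove exponential dependence on $L_1$ for normalized momentum methods with prescribed step lengths $\eta/k^a$. We borrow the wall from them. Our model has no momentum, but it allows arbitrary adaptive step sizes and rejections.

Surjanovic et al. (2025) show that one particular adaptive rule can diverge if it is forced to move. Jiang et al. (2026) bound the price of adaptivity of certain trust-region policies by attaching a hard chain to the first long step taken on an easy function. Our argument also compares easy and hard instances, and it uses zero-chains in the sense of Carmon et al. (2020). We know of no earlier lower bound on the number of rejections in this setting.

**Methods With Rejections.** Hübler et al. (2024) prove an $\mathcal O((L_0\Delta+L_1^2\Delta^2)/\epsilon^2)$ bound for Armijo backtracking. The guarantee of NGM-RA applies to pairs with $\xi\le L_0/L_1\le1/\xi$ and $L_0+L_1\ge\sqrt2r_0$, where $\xi$ and $r_0$ are inputs. Table 1 lists its variant that never re-expands the region, which has the better rejection bound.

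Several parts of our method are standard. Shrinking a step radius after a failed decrease test is familiar from direct search (Vicente, 2013). Accepting summably small increases comes from nonmonotone linesearch (Grippo et al., 1986; Li and Fukushima, 2000). Bisection on a logarithmic scale was used for step sizes by Carmon and Hinder (2022). The new part is the amount by which the radius shrinks after a rejection.

**Table 1.** Rejections needed for $\mathcal O(N_\epsilon)$ complexity. The doubly logarithmic cost of our initial guess is omitted, and $K$ is defined in (1).

| Method | Parameter-free | Pairs covered | Rejections |
|---|---|---|---|
| Vankov et al. (2025) | no | the supplied pair | $0$ |
| NGM-RA | yes | a truncated cone | $\mathcal O\big(\frac1\xi\log\frac{L_0+L_1}{r_0\xi}\big)$ |
| **NGM-FB (Section 2)** | yes | all | $(1+o(1))\frac{\log K}{\log\log K}$ |
| **Lower bound (Section 4)** | yes | already for $L_0=L_1$ | $(1-o(1))\frac{\log K}{\log\log K}$ |

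### 1.3 Assumptions and Notation

Logarithms are natural unless a base is shown. Sections 2 and 3 use the first assumption below, and Subsection 3.3 also uses the second.

**Assumption 1.1.** The function $f$ is $C^2$, $f^*=\inf f>-\infty$, and $g_0=\|\nabla f(x^0)\|>0$. The region $\mathcal T\subset\mathbb R^2_{\ge0}$ of pairs for which $f$ is $(L_0,L_1)$-smooth is nonempty.

**Assumption 1.2.** The function $f$ is convex and has a minimizer $x^*$. We write $R=\|x^0-x^*\|$.

Fix any $(L_0,L_1)\in\mathcal T$ and put
$$\Lambda(g)=\frac{L_0}{g}+L_1,\qquad K=16+\frac{\sqrt{L_0\Delta}+L_1\Delta}{g_0}. \tag{1}$$
The method does not use this pair, so each bound can be minimized over $\mathcal T$. The quantity $K$ is unchanged when $f$ or $x$ is rescaled.

## 2 Normalized Gradient Method with Factorial Backtracking

A *step of length $s$* from a point $x$ with $g=\|\nabla f(x)\|$ leads to $x'=x-s\nabla f(x)/g$. It *succeeds* if $f(x')\le f(x)-gs/2$ and *fails* otherwise. Our method, NGM-FB, treats mild and severe failures differently.

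**Algorithm 1 (NGM-FB).** Input: $x^0$ and any $r>0$.

1. Find $h_1$ such that the step of length $h_1$ from $x^0$ succeeds and the step of length $2h_1$ fails. Let $x$ be the end of the successful step. Set $j=1$.
2. While $g=\|\nabla f(x)\|>0$, let $x'$ be the end of the step of length $s=h_j\min\{1,g_0/g\}$ from $x$, and apply the first rule that fits.
   - *Success.* If $f(x')\le f(x)-gs/2$, set $x\gets x'$.
   - *Tolerated failure.* If $f(x')\le f(x)+g_0h_1/(4j^2)$, set $x\gets x'$, $h_{j+1}=h_j/2$ and $j\gets j+1$.
   - *Rejection.* Keep $x$, and set $h_{j+1}=h_j/(j+1)$ and $j\gets j+1$.

Line 1 tests lengths $2^ir$, beginning with $i=0$. It continues with $i=1,2,4,\dots$ after an initial success, or with $i=-1,-2,-4,\dots$ after an initial failure, until the outcome changes. It then bisects over integer exponents, keeping a success at the lower end and a failure at the upper end. We write $N_{\rm init}$ for the number of these tests.

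The iterations with a given value of $j$ form *phase $j$*. We write $n_j=h_1/h_j$, so that $n_j\ge2^{j-1}$. The rejections divide the radius by at least $2,3,4,\dots$ in turn, which explains the name.

## 3 Theoretical Analysis

The main point is that a rejection excludes enough parameter pairs to justify division by $j+1$.

### 3.1 Preliminaries

**Lemma 3.1** (Vankov et al., 2025, Lemma 2.5). For all $x$ and $d$,
$$f(x+d)\le f(x)+\nabla f(x)^Td+\tfrac12\big(L_0+L_1\|\nabla f(x)\|\big)\|d\|^2e^{L_1\|d\|}.$$

The cited bound has the smaller factor $2(e^u-1-u)/u^2$ in place of $e^u$, where $u=L_1\|d\|$. Since $e^{1/2}<2$, the lemma gives
$$s\Lambda(g)\le\tfrac12\quad\Longrightarrow\quad\text{the step of length } s \text{ succeeds}. \tag{2}$$
In phase $j$ we have $s\le h_j$ and $gs\le g_0h_j$, so it also gives
$$f(x')-f(x)\le\tfrac12g_0\Lambda(g_0)h_j^2e^{L_1h_j}. \tag{3}$$

**Lemma 3.2** (Total decrease). We have $h_1\le2\Delta/g_0$. Every accepted point satisfies $f(x)\le f(x^0)$, and the successes in line 2 decrease $f$ by at most $\Delta$ in total.

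*Proof.* The step accepted in line 1 decreases $f$ by at least $g_0h_1/2$. The tolerated failures together increase $f$ by at most $\sum_jg_0h_1/(4j^2)<g_0h_1/2$. ∎

**Lemma 3.3** (Lower bounds on the radius).

(a) $1/h_1\le4\Lambda(g_0)$.

(b) If phase $j$ ends with a tolerated failure from a point with gradient norm $g$, then $1/h_{j+1}\le4\Lambda(g)$.

(c) If phase $j$ ends with a rejection, then $1/h_{j+1}\le32\Lambda(g_0)$ and
$$2\Lambda(g_0)h_je^{L_1h_j}>n_j/j^2. \tag{4}$$

*Proof.* Parts (a) and (b) follow from (2). Inequality (4) follows from (3) and the rejection rule.

Put $z=\Lambda(g_0)h_j\ge L_1h_j$. Then (4) gives $2ze^z>2^{j-1}/j^2$. If $z\le(j+1)/32$, this implies
$$a_j:=j^2(j+1)e^{(j+1)/32}2^{-j-3}>1.$$
However, $a_1,\dots,a_4<3/4$, and $a_{j+1}/a_j\le\frac{15}{16}e^{1/32}<1$ for $j\ge4$. Hence $z>(j+1)/32$, and $1/h_{j+1}=(j+1)/h_j<32\Lambda(g_0)$. ∎

Like the cuts of NGM-RA, inequality (4) holds on all of $\mathcal T$. It shows that $\Lambda(g_0)h_j$ is at least of order $j$.

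### 3.2 Upper Bound on the Number of Rejections

**Theorem 3.4** (Number of rejections). Let $\chi=\log(2+|\log(rg_0/\Delta)|)$. Then $N_{\rm init}=\mathcal O(\log\log K+\chi)$, and the number $m$ of rejections in line 2 over the entire run satisfies $m!=\mathcal O(K\log K)$. Hence, as $K\to\infty$, the total number of rejections is at most
$$(1+o(1))\frac{\log K}{\log\log K}+\mathcal O(\chi).$$

*Proof.* By (1), $\Lambda(g_0)\le K^2g_0/\Delta$. A step from $x^0$ therefore succeeds if its length is at most $\Delta/(2K^2g_0)$, and it fails if its length exceeds $2\Delta/g_0$. Line 1 thus searches a range of $\mathcal O(\log K+|\log(rg_0/\Delta)|)$ exponents. This bounds $N_{\rm init}$, and line 1 causes at most $N_{\rm init}$ rejections.

Suppose that phase $j$ ends with a rejection. If $L_1h_j>1$, then $n_j<L_1h_1\le2K$. Otherwise, (4) and $h_1\Lambda(g_0)\le2K^2$ give $n_j^2<4eK^2j^2$, so $n_j<4K\log_2(2n_j)$. In both cases $n_j=\mathcal O(K\log K)$.

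The $i$-th rejection occurs in a phase of index at least $i$, so it divides the radius by at least $i+1$. At the $m$-th rejection we therefore have $n_j\ge m!$. Stirling's formula completes the proof. ∎

### 3.3 Iteration Complexity for Convex Problems

**Theorem 3.5** (Iterations to an $\epsilon$-optimal point). Suppose that Assumption 1.2 holds and $0<\epsilon<\Delta$. NGM-FB finds a point with $f(x)-f^*\le\epsilon$ within
$$N_{\rm init}+\mathcal O\Big(\frac{L_0R^2}{\epsilon}+L_1R\log\frac{e\Delta}{\epsilon}\Big)$$
iterations.

The proof, in Appendix A.1, shows that the iterates stay within $3R$ of $x^*$ and then sums the lengths of the phases.

### 3.4 Iteration Complexity for Nonconvex Problems

**Theorem 3.6** (Iterations to an $\epsilon$-stationary point). For every $0<\epsilon<g_0$, NGM-FB finds a point with $\|\nabla f(x)\|\le\epsilon$ within $N_{\rm init}+64N_\epsilon+\log_2(64N_\epsilon)$ iterations.

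*Proof.* As long as all steps start from points with $g>\epsilon$, Lemma 3.3 gives $1/h_j\le32\Lambda(\epsilon)$ for every radius produced. Each success then decreases $f$ by at least
$$\tfrac12h_j\min\{g,g_0\}\ge\frac{\epsilon}{64\Lambda(\epsilon)}.$$
By Lemma 3.2, there are at most $64\Delta\Lambda(\epsilon)/\epsilon=64N_\epsilon$ successes. Each failure at least halves the radius, so there are at most $\log_2(32h_1\Lambda(\epsilon))\le\log_2(64N_\epsilon)$ failures. ∎

## 4 Lower Bounds and Exact Counts

We now fix the units and the accuracy, both of which the method may know. We also let the curvature grow with a general exponent, as in Chen et al. (2023).

For $0\le\alpha\le2$ and $N\ge1$, let $\mathcal F_\alpha(N)$ consist of the $C^2$ functions, in any dimension and with $x^0=0$, for which there are $L,D\ge1$ with
$$g_0=1,\qquad \Delta\le D,\qquad \|\nabla^2f(x)\|\le L(1+\|\nabla f(x)\|)^\alpha\ \ \forall x,\qquad LD\le N .$$
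The case $\alpha=0$ is $L$-smoothness, and $\alpha=1$ is $(L,L)$-smoothness.

Let $\tau$ be the first $k$ with $\|\nabla f(x^k)\|\le1/4$. A method has *complexity $B$* on $\mathcal F_\alpha$ if $\mathbb E\tau\le B(N)<\infty$ for every $N$ and every $f\in\mathcal F_\alpha(N)$. We always take $B(N)\ge N$. The order $B(N)=\mathcal O(N)$ is optimal even with known parameters (Carmon et al., 2020). For a given method, define
$$\operatorname{Rej}(N)=\sup_{f\in\mathcal F_\alpha(N)}\mathbb E\,\#\{k<\tau:p_k\ne k\}.$$

### 4.1 Lower Bound on the Number of Rejections

The rescaled width of a wall of height $T$ is governed by
$$\omega_\alpha(T)=\begin{cases}T^{(1-\alpha)/(2-\alpha)},&0\le\alpha<1,\\ \log T,&\alpha=1,\\ 1,&1<\alpha\le2.\end{cases}$$

**Theorem 4.1** (Rejections versus complexity). For each $\alpha\in[0,2]$ there is a constant $c_0\ge3$ with the following property. Consider a gradient method with complexity $B$ on $\mathcal F_\alpha$. Let $0<\delta<1/3$ and $N_1,\dots,N_m\ge c_0$, and put $T_j=\lceil B(N_j)/\delta\rceil$. If
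$$N_{j+1}\ge\frac{c_0}{\delta}\,T_j\,\omega_\alpha(T_{j+1})\qquad(1\le j<m), \tag{5}$$
then $\operatorname{Rej}(N_m)\ge(1-3\delta)(m-1)$.

*Proof sketch.* The hard function is a valley with $m$ straight segments. Segment $j<m$ ends at a randomly placed wall, and the next segment opens only in a narrow window there. Before it reaches the wall, the method sees a function in $\mathcal F_\alpha(N_j)$, so it has only $T_j$ queries to cross the segment. By (5), it probably misses the window and lands on a plateau behind the wall. There the gradient has no component pointing back, and the only other exit is a chain of $T_{j+1}$ coordinates. Following that chain takes too long, so the method must reject. Appendix A.2 gives the full proof.

### 4.2 Exact Counts

**Theorem 4.2** (Optimal number of rejections). In each row below, every gradient method with the stated complexity has $\operatorname{Rej}(N)$ at least the stated amount. Some deterministic method with that complexity attains it.

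| | Class | Complexity $B(N)$ | $\operatorname{Rej}(N)$ |
|---|---|---|---|
| (a) | $0\le\alpha<1$ | $\mathcal O(N)$ | $(1+o(1))\log\log N/\log(2-\alpha)$ |
| (b) | $\alpha=1$ | $\mathcal O(N)$ | $(1+o(1))\log N/\log\log N$ |
| (c) | $1<\alpha\le2$ | $\mathcal O(N)$ | $\Theta(\log N)$ |
| (d) | $\alpha=1$ | $\mathcal O(N^q)$, $q>1$ | $(1+o(1))\log\log N/\log q$ |

Here $N\to\infty$. The implied constants and the $o(1)$ terms may depend on $\alpha$, $q$ and the constant in $B$.

On $\mathcal F_1(N)$ we have $K\le16+2N$, so row (b) shows that the leading constant in Theorem 3.4 is optimal. Rows (a) and (b) also measure the cost of the second parameter. Adapting to $L$ alone takes about $\log_2\log N$ rejections, which is almost exponentially fewer.

**Corollary 4.3** (Bounded rejections force exponential complexity). Suppose that a gradient method has complexity $B$ on $\mathcal F_1$ and $\sup_N\operatorname{Rej}(N)<\infty$. Then $B(N)\ge e^{cN}$ for some $c>0$ and all large $N$. If the method never rejects, then for all $N\ge c_0$,
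$$\lceil4B(N)\rceil\ge\exp\Big(\frac{N}{4c_0\lceil4B(c_0)\rceil}\Big). \tag{6}$$
Conversely, complexity $e^{\mathcal O(N)}$ is attainable without rejections.

Inequality (6) shows that a very small initial step size does not solve the problem. A rule that finishes easy instances in $T$ iterations has complexity at least exponential in $N/T$.

**Remark 4.4** (Momentum). Suppose that a method may query any point in $x^0+\operatorname{span}\{\text{past gradients}\}$. It can then undo a step without a formal rejection. The lower bounds still hold if one counts the queries with $f(x^k)>f(x^0)$ instead, as shown in Appendix A.2. NGM-FB accepts no such point, so row (b) is also the exact number of evaluations outside the initial sublevel set that these methods need.

## 5 Conclusion and Future Work

A parameter-free gradient method needs rejections to be efficient on nonconvex $(L_0,L_1)$-smooth problems. Optimal complexity requires $(1+o(1))\log K/\log\log K$ of them, and factorial backtracking attains this number.

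These are worst-case results for exact oracles, and the hard instances are high-dimensional. NGM-FB also never enlarges its radius, which may be conservative in practice. Two questions remain open. One is whether monotone methods such as NGM-RA need order $\log N$ rejections. The other is what the count becomes in a fixed dimension.

## Appendix A. Missing Proofs

### A.1 Proof for Subsection 3.3

*Proof of Theorem 3.5.* By convexity, a step of length $s$ satisfies
$$\|x'-x^*\|^2\le\|x-x^*\|^2-\frac{2s}{g}\big(f(x)-f^*\big)+s^2 .$$
A success has $f(x)-f^*\ge gs/2$, so it does not increase the distance to $x^*$. A tolerated failure increases the squared distance by at most $h_j^2$. Since $h_1\le2\Delta/g_0\le2R$, every accepted point satisfies
$$\|x-x^*\|^2\le R^2+\tfrac43(2R)^2<9R^2.$$
Convexity and Lemma 3.2 now give $\min\{g,g_0\}\ge(f(x)-f^*)/(3R)$. Each success in phase $j$ therefore multiplies the gap $f(x)-f^*$ by at most $1-h_j/(6R)$.

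Let $\Delta_j\le\Delta$ be the gap at the start of phase $j$. We claim that
$$1/h_j\le64L_1\qquad\text{or}\qquad\Delta_j\le64L_0Rh_j. \tag{7}$$

If $j=1$ or the previous phase ended with a rejection, Lemma 3.3 gives $1/h_j\le64\max\{L_1,L_0/g_0\}$. Together with $\Delta\le g_0R$, this proves (7).

Otherwise, the previous step was a tolerated failure of length $s\le2h_j$, and $s\Lambda(g)>1/2$ by (2). If $L_1s\ge1/4$, then $1/h_j\le8L_1$. If $L_1s<1/4$, then $g<4L_0s$ and $L_1g\le L_0$. Lemma 3.1 and $s\le2R$ then give
$$\Delta_j\le3Rg+2L_0s^2\le16L_0Rs\le32L_0Rh_j .$$
This proves (7).

Only phases with $\Delta_j>\epsilon$ need to be counted. In such a phase, the number of steps taken from points with gap above $\epsilon$ is at most
$$1+\frac{6R}{h_j}\log\frac{\Delta_j}{\epsilon}\le\frac{6R}{h_j}\log\frac{e\Delta_j}{\epsilon}.$$
The radii decrease at least geometrically. Hence the phases satisfying the first alternative in (7) contribute $\mathcal O(L_1R\log(e\Delta/\epsilon))$.

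For the other phases, put $h_\epsilon=\epsilon/(64L_0R)$, so that $1<\Delta_j/\epsilon\le h_j/h_\epsilon$. Since $\log(eu)\le2\sqrt u$, they contribute at most
$$\sum_{j:\,h_j>h_\epsilon}\frac{12R}{\sqrt{h_jh_\epsilon}}=\mathcal O(R/h_\epsilon)=\mathcal O(L_0R^2/\epsilon).\qquad∎$$

### A.2 Proofs for Subsection 4.1

Below, $C_\alpha$ denotes a constant that depends only on $\alpha$.

**Lemma A.1** (Wall). For every integer $M\ge3$ there are $0<A\le C_\alpha\omega_\alpha(M)$, $H\ge6M$ and a nondecreasing $C^2$ function $V$ such that $V=0$ on $(-\infty,0]$, $V=H$ on $[A,\infty)$, and
$$|V''|\le\pi(1+V')^\alpha,\qquad V'\le C_\alpha\sqrt M\,(1+V')^\alpha .$$

*Proof.* Let $\psi$ solve $\psi'=(1+\psi)^\alpha$ with $\psi(0)=0$. Define $V(0)=0$ and
$$V'(v)=\psi\big(A\sin^2(\pi v/A)\big)\quad\text{on }[0,A],$$
with $V'=0$ elsewhere. On $[0,A]$ we have $V''=\pi\sin(2\pi v/A)(1+V')^\alpha$, which vanishes at both ends. Thus $V$ is $C^2$ and the first inequality holds. The second is immediate for $\alpha\ge1$. Integrating over $[A/4,3A/4]$ gives $H:=V(A)\ge\frac A2\psi(A/2)$. It remains to choose $A$.

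- If $\alpha<1$, then $\psi(z)=(1+(1-\alpha)z)^{1/(1-\alpha)}-1\ge((1-\alpha)z)^{1/(1-\alpha)}$. So $A=C_\alpha M^{(1-\alpha)/(2-\alpha)}$ gives $H\ge6M$. Also $(1+V')^{1-\alpha}\le1+A\le(1+C_\alpha)\sqrt M$, which gives the second inequality.
- If $\alpha=1$, then $\psi(z)=e^z-1$, and $A=2\log(1+6M)$ works.
- If $\alpha>1$, then $\psi(z)=(1-z/A_*)^{-A_*}-1$ for $z<A_*=1/(\alpha-1)$. As $A\uparrow A_*$, monotone convergence gives $H\to A_*\int_0^1(|\cos\pi v|^{-2A_*}-1)\,dv$. This is infinite because $A_*\ge1$, so some $A<A_*$ works. ∎

**The chain.** Fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $\sigma'\le2$. Define the smooth functions
$$b(u)=1-\sigma(|u|),\qquad \rho(u)=\int_0^u\big(1-\sigma(|v|-1)\big)\,dv,\qquad S(u)=\tfrac18\rho(8u).$$
They have the following properties.

- $b(0)=1$, $|b'|\le2$, and $b(u)=0$ for $|u|\ge1$.
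- $|\rho|\le2$, $0\le\rho'\le1$, and $\rho'=1$ on $[-1,1]$.
- $S(0)=0$, $S'(0)=1$, $|S|\le1/4$, $0\le S'\le1$, and $S'(u)=0$ for $|u|\ge1/4$.

For $y\in\mathbb R^M$, put
$$F_M(y)=-\sum_{l=1}^M\rho(y_l)+\sum_{l=2}^Mb(y_{l-1})S(y_l).$$
Omitting terms with an index outside $\{1,\dots,M\}$, we have
$$\partial_lF_M=-\rho'(y_l)+b(y_{l-1})S'(y_l)+b'(y_l)S(y_{l+1}).$$
Hence $|F_M|\le3M$ and $\|\nabla F_M\|\le3\sqrt M$. The Hessian is tridiagonal with bounded entries, so its norm is at most an absolute constant. The same formula gives two further facts.

**(F1)** If $i\ge0$ and $y_l=0$ for all $l>i$, then $\partial_lF_M(y)=0$ for all $l>i+1$.

**(F2)** If $l$ is the first index with $|y_l|<1$, then $\partial_lF_M(y)\le-1/2$. If moreover $l=M$, then $\partial_lF_M(y)=-1$.

**The hard functions.** Let $1\ge\lambda_1\ge\dots\ge\lambda_m>0$ and $\theta_j\in[2^j,2^{j+1}]$. For $j<m$, put $M_j=T_{j+1}$ and take $A_j,H_j,V_j$ from Lemma A.1. The coordinates are, in order,
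$$t_1,\ y^1,\ t_2,\ y^2,\ \dots,\ y^{m-1},\ t_m,\qquad t_j\in\mathbb R,\quad y^j\in\mathbb R^{M_j}.$$
For $j<m$, write $u_j=(t_j-\theta_j)/\lambda_{j+1}$. Define a ramp $P_j$, a wall $W_j$ and a lock $Z_{j+1}$ by
$$\begin{aligned}
P_j&=\int_0^{t_j}\Big[1-\sigma\Big(\frac{v-\theta_j}{\lambda_{j+1}}-1\Big)\Big]dv,\\
W_j&=\lambda_{j+1}V_j(u_j-1)\Big(1+\frac{F_{M_j}(y^j/\lambda_{j+1})}{H_j}\Big),\\
Z_{j+1}&=1-\sigma(u_j)+\sigma(u_j-A_j-1)\,b\big(y^j_{M_j}/\lambda_{j+1}\big).
\end{aligned}$$
The ramp has slope $1$ for $u_j\le1$ and slope $0$ for $u_j\ge2$. The last factor of $W_j$ lies in $[1/2,3/2]$, and $Z_{j+1}\in[0,1]$.

Set $Z_1=0$ and $Q_j=\int_0^{t_j}[1-\sigma(v-2^{j+1})]\,dv$. For $1\le j\le m$, define
$$f_j=\sum_{i<j}(W_i-P_i)-Q_j+\sum_{i\le j}Z_i\,\lambda_iS(t_i/\lambda_i).$$
All the $f_j$ are $C^2$ functions on the same space. The function $f_j$ does not depend on $\theta_j,\dots,\theta_m$ or on the coordinates after $t_j$.

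**Lemma A.2** (Properties of the hard functions). There is $c_1=c_1(\alpha)\ge1$ such that the following hold.

(a) Let $j<l\le m$. If $t_j\le\theta_j$ and all coordinates after $t_j$ vanish, then $f_l$ and $f_j$ have the same value and gradient.

(b) If $t_j\le2^{j+1}$, then $\|\nabla f_j\|\ge1/2$.

(c) $f_j\in\mathcal F_\alpha(c_12^{j+3}/\lambda_j)$.

*Proof.* (a) At such a point, $u_i\le0$ for $j\le i<l$. Hence $W_i=0$ and $Z_{i+1}=1$, and both have zero gradient. Both $P_j$ and $Q_j$ have value $t_j$ and slope $1$. For $j<i\le l$, the ramp in $t_i$ has value $0$ and slope $1$ at $t_i=0$. It is cancelled, in value and gradient, by $Z_i\lambda_iS(t_i/\lambda_i)$.

(b) Let $i\le j$ be the largest index with $Z_i=0$. If $i=j$, then $\partial_{t_j}f_j=-1$. Otherwise $Z_{i+1}\ne0$, which leaves two cases.

In the first case $u_i<1$, and
$$\partial_{t_i}f_j=-1-\sigma'(u_i)S(t_{i+1}/\lambda_{i+1})\le-1/2.$$

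In the second case $u_i>A_i+1$ and $|y^i_{M_i}|<\lambda_{i+1}$. Then $\nabla_{y^i}W_i=\nabla F_{M_i}(y^i/\lambda_{i+1})$. Let $l$ be the first index with $|y^i_l|<\lambda_{i+1}$. The lock term contributes nothing to $\partial_{y^i_l}f_j$ if $l<M_i$, and at most $2\cdot\frac14$ if $l=M_i$. By (F2), $\partial_{y^i_l}f_j\le-1/2$.

(c) By (a), $f_j$ agrees to first order with $f_1=-Q_1$ at the origin. Thus $f_j(0)=0$ and $g_0=1$. We have $W_i\ge0$, the $i$-th ramp is at most $2^{i+1}+2$, and each lock term is at least $-1/4$. Therefore
$$f_j\ge-\sum_{i\le j}(2^{i+1}+3)\ge-2^{j+3}. \tag{8}$$

Let $G=f_j-\sum_{i<j}W_i$. Each first partial derivative of $G$ is at most $3$ in absolute value. Each row of $\nabla^2G$ has at most five nonzero entries, all of size $\mathcal O(1/\lambda_j)$. Hence $\|\nabla^2G\|=\mathcal O(1/\lambda_j)$.

The $W_i$ depend on disjoint sets of coordinates, so it suffices to bound their Hessians separately. Put $v=V_i'(u_i-1)$. Then $\partial_{t_i}f_j\ge v/2-3$, which gives $1+v\le7(1+\|\nabla f_j\|)$. By Lemma A.1 and the bounds on the chain,
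$$\lambda_{i+1}\|\nabla^2W_i\|\le\tfrac32|V_i''(u_i-1)|+v\,\frac{3\sqrt{M_i}}{6M_i}+\|\nabla^2F_{M_i}\|\le C_\alpha(1+v)^\alpha .$$
Thus $\|\nabla^2f_j\|\le(c_1/\lambda_j)(1+\|\nabla f_j\|)^\alpha$, where $c_1$ depends only on $\alpha$. Take $L=c_1/\lambda_j$ and $D=2^{j+3}$. ∎

*Proof of Theorem 4.1.* Put $c_0=16c_1(C_\alpha+2)$, with $C_\alpha$ from Lemma A.1, and set $\lambda_j=c_12^{j+3}/N_j$. Then $\lambda_1\le1$. Since $T_j\ge N_j$, condition (5) gives $N_{j+1}\ge2N_j$, so the $\lambda_j$ are nonincreasing. By Lemma A.2(c), $f_j\in\mathcal F_\alpha(N_j)$.

Draw each $\theta_j$ uniformly from $[2^j,2^{j+1}]$, independently of the others and of the seed. Run the method on every $f_j$ with the same seed. In the run on $f_m$, let $k_j\ge1$ be the first index at which $t_j>\theta_j$, with $k_j=\infty$ if there is none.

*Step 1: the runs agree.* The gradient of $f_j$ vanishes in all coordinates after $t_j$. By Lemma A.2(a) and induction, the runs on $f_j$ and $f_m$ make the same queries up to and including index $k_j$. In all these queries, the coordinates after $t_j$ are zero. Hence $k_{j+1}>k_j$ whenever $k_j$ is finite, and $k_{j+1}=\infty$ otherwise. By Lemma A.2(b), $k_m\le\tau$ in the run on $f_m$.

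*Step 2: each segment is crossed quickly.* If $k_j>T_j$, then Step 1 and Lemma A.2(b) show that the run on $f_j$ has $\tau>T_j$. Markov's inequality gives
$$\mathbb P(k_j>T_j)\le B(N_j)/T_j\le\delta.$$

*Step 3: the window is missed.* Let $j<m$, and condition on the seed and on $\theta_1,\dots,\theta_{j-1}$. This fixes the run on $f_j$, while $\theta_j$ remains uniform. The probability that one of its queries $x^1,\dots,x^{T_j}$ has $0<u_j<A_j+2$ is at most
$$T_j\,\frac{(A_j+2)\lambda_{j+1}}{2^j}=\frac{16c_1(A_j+2)T_j}{N_{j+1}}\le\delta,$$
by (5). Consequently, the event
$$E_j=\{k_j\le T_j,\quad k_{j+1}\le T_{j+1},\quad u_j(x^{k_j})\ge A_j+2\}$$
has probability at least $1-3\delta$.

*Step 4: a rejection is forced.* Assume $E_j$, and suppose that $p_k=k$ for all $k_j\le k<k_{j+1}$. Note that $k_{j+1}-k_j<T_{j+1}=M_j$. We claim that for $0\le i\le k_{j+1}-k_j$, the point $x^{k_j+i}$ satisfies
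$$u_j\ge A_j+2,\qquad t_{j+1}=0,\qquad y^j_l=0\ \text{ for all }l>i .$$

This holds for $i=0$ by Step 1. At any such point, the following three statements hold.

- The functions $P_j$, $W_j$, $Z_{j+1}$ and $S(t_j/\lambda_j)$ have zero derivative in $t_j$. Hence $\partial_{t_j}f_m=0$.
- Since $i<M_j$, we have $y^j_{M_j}=0$ and $Z_{j+1}=1$. Hence $\partial_{t_{j+1}}f_m=-1+1=0$.
- By (F1) and $S(0)=0$, we have $\partial_{y^j_l}f_m=0$ for $l>i+1$.

A gradient step of any size from this point therefore preserves the claim, with $i+1$ in place of $i$. It follows that $t_{j+1}=0$ at index $k_{j+1}$, which contradicts the definition of $k_{j+1}$.

Thus $E_j$ forces a rejection in $[k_j,k_{j+1})$. These intervals are disjoint and lie before $\tau$. The expected number of rejections before $\tau$ is therefore at least $(1-3\delta)(m-1)$. Some fixed choice of $\theta_1,\dots,\theta_m$ achieves at least this average. ∎

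*Proof of Remark 4.4.* Steps 1–3 use only that each query lies in the span of earlier gradients. On $E_j$, the terms of $f_m$ that belong to later segments vanish at $x^{k_j}$. Arguing as in (8), and using $H_j\ge6T_{j+1}\ge6N_{j+1}$, we get
$$f_m(x^{k_j})\ge\tfrac12\lambda_{j+1}H_j-2^{j+3}\ge3\cdot2^{j+4}-2^{j+3}>0=f_m(0).$$
Each event $E_j$ thus gives a distinct query above the initial value. ∎

### A.3 Proofs for Subsection 4.2

*Proof of Theorem 4.2, lower bounds.* Let $B(N)=CN^q$, with $q=1$ in rows (a)–(c). Fix $\delta\in(0,1/3)$ and a large $N$, and start from $N_1=c_0$. For a sufficiently large $C'=C'(C,q,\alpha,\delta)$, the following recursions satisfy (5) as long as $N_{j+1}\le N$:
$$\begin{aligned}
&\text{(a) }N_{j+1}=C'N_j^{2-\alpha}, &&\text{(b) }N_{j+1}=C'N_j\log N,\\
&\text{(c) }N_{j+1}=C'N_j, &&\text{(d) }N_{j+1}=C'N_j^q\log N.
\end{aligned}$$
In these four cases, $\log N_j$ is at most
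$$\mathcal O\big((2-\alpha)^j\big),\qquad j\big(\log\log N+\mathcal O(1)\big),\qquad \mathcal O(j),\qquad \mathcal O(q^j\log\log N),$$
respectively. Hence the number $m$ of terms not exceeding $N$ is at least the amount in the table. The classes are nested, so Theorem 4.1 gives $\operatorname{Rej}(N)\ge(1-3\delta)(m-1)$. For (c), take $\delta=1/4$. For the other rows, let $N\to\infty$ and then $\delta\to0$. ∎

*Proof of Theorem 4.2, upper bounds.* For (b), run NGM-FB with $r=1$. Here $(L,L)\in\mathcal T$, $K\le16+2N$ and $N_{1/4}\le20N$. By (2), $1/(8L)\le\Delta\le D$, so $\chi=\mathcal O(\log\log N)$. Theorems 3.4 and 3.6 give the claim.

For the other rows, omit line 1 and start from $x=x^0$, $j=1$ and $h_1=1$, so that $n_j=1/h_j$. After a rejection, divide the radius by $\gamma_j$ in place of $j+1$, where
$$\text{(a) }\gamma_j=\max\{2,(n_j/j^2)^{1-\alpha}\},\qquad\text{(c) }\gamma_j=2,\qquad\text{(d) }\gamma_j=2n_j^{q-1}.$$
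Before time $\tau$, every step starts from a point with $g>1/4$. Each success decreases $f$ by at least $h_j/8$, and the tolerated increases sum to less than $1$. If all the $n_j$ produced are at most $\bar n$, then
$$\tau\le8\bar n(D+1)+\log_2\bar n. \tag{9}$$

Along a step, put $w(v)=1+\|\nabla f(x-v\nabla f(x)/g)\|$ for $0\le v\le s$. This function is Lipschitz, and $w'\le Lw^\alpha\le Lw^2$ almost everywhere. Also $w(0)s\le2h_j$ and $w(0)\le5g$.

Suppose that $Lh_j\le1/40$. Then $1/w(v)\ge1/w(0)-Ls\ge1/(2w(0))$. The second-order Taylor remainder is therefore at most
$$2Lw(0)^2s^2\le20Lh_j\,gs\le gs/2,$$
and the step succeeds. Hence
$$\text{a failure in phase }j\text{ implies }n_j<40L. \tag{10}$$

*Row (c).* By (10), we may take $\bar n=80L$, and there are at most $\log_2(80L)$ failures.

*Row (d).* We may take $\bar n=2(40L)^q$, so (9) gives complexity $\mathcal O(N^q)$. After $i\ge1$ rejections, $\log_2n_j\ge q^{i-1}$. By (10), there are at most $\log_q\log_2(40L)+2$ rejections.

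*Row (a).* Here $w(v)^{1-\alpha}\le w(0)^{1-\alpha}+Lv$. Hence
$$f(x')-f(x)\le s\max_vw(v)\le C_\alpha h_j\big(1+(Lh_j)^{1/(1-\alpha)}\big).$$
At a rejection, the left side exceeds $1/(4j^2)$, and $Lh_j>1/40$ by (10). It follows that $(n_j/j^2)^{1-\alpha}\le C_\alpha L/n_j$. We may therefore take $\bar n=C_\alpha L$, and (9) gives complexity $\mathcal O(N)$.

To count the rejections, fix $0<\eta<1-\alpha$. Since $j\le\log_2(2n_j)$, every rejection multiplies $\log n_j$ by at least $2-\alpha-\eta$ once $n_j$ exceeds a constant depending on $\eta$. By (10), the count is at most
$$\frac{\log\log(40N)}{\log(2-\alpha-\eta)}+\mathcal O_{\alpha,\eta}(1).$$
As $\eta$ is arbitrary, this proves the claim. ∎

*Proof of Corollary 4.3.* Take $\delta=1/4$. Suppose that $\liminf_{N\to\infty}(\log B(N))/N=0$. Then for every $N_j$ there is an $N_{j+1}$ satisfying (5). Theorem 4.1 applies with arbitrarily large $m$, so $\operatorname{Rej}$ is unbounded. This proves the first claim.

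For a method that never rejects, (5) must fail with $m=2$, $N_1=c_0$ and $N_2=N$. Rearranging gives (6).

For the converse, use the variant with $h_1=1$ and tolerate every failure. By (3), the increases sum to at most $\sum_jLe^L4^{1-j}\le2Le^L$. By (10), $n_j\le80L$. The argument for (9) then gives $\tau=\mathcal O(L(D+Le^L))=e^{\mathcal O(N)}$. ∎
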